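\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\neff}{n_{\mathrm{eff}}}

\title{FWER Is Asymptotically Steepest under Independence\\ for Correlated Normal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlation among normal test statistics can move the familywise error rate (FWER) far from its value under independence. This article determines, asymptotically, how fast the FWER can change with the cutoff. Let $F$ be the distribution function of the maximum of jointly normal variables with unit variances, and let $w$ be the expected maximum after centering. We prove that $F'\le w\{F\ln(1/F)+o(1)\}$ as $w\to\infty$, uniformly in the means, the correlations and the number of variables. Independent variables attain this bound. Consequently, at large cutoffs with FWER bounded away from one, the effective number of tests is nondecreasing in the cutoff up to a factor $1+o(1)$. For one-sided tests with non-negative correlations it is exactly nondecreasing. We also obtain the sharp asymptotic forms of Nazarov's inequality and of the variance lower bound for Gaussian maxima. The proof rests on a positivity principle: variables lying within $O(1/w)$ of the maximum are asymptotically non-negatively correlated, whatever the correlation matrix.
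\end{abstract}

\section{Introduction}

Genome scans and imaging studies produce very many dependent test statistics, and a common cutoff is usually chosen to control the familywise error rate (FWER). A popular way to allow for the dependence is to replace the number of hypotheses in the formula of Bonferroni or \v{S}id\'ak by an \emph{effective number of independent tests}; see Cheverud~\cite{cheverud} and Li and Ji~\cite{liji}. This treats the FWER, as a function of the cutoff, as if it had the same shape as under independence.

The \emph{position} of this curve has been studied extensively. The inequalities of Slepian~\cite{slepian} and \v{S}id\'ak~\cite{sidak} show that independence maximizes the FWER of one-sided tests with non-negative correlations and of two-sided tests with any correlations. Mulgund~\cite{mulgund} treats one-sided tests without a sign condition. For equicorrelation $\rho>0$, Das and Bhandari~\cite{das} bound the limiting Bonferroni FWER by $\alpha(1-\rho)$, and Dey and Bhandari~\cite{dey} prove that the limit is zero. The right cutoff may therefore lie far below Bonferroni's. Datta and Dey find asymptotically exact cutoffs under equicorrelation~\cite{datta1} and under weak dependence~\cite{datta2}.

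This work concerns the \emph{shape} of the curve, wherever the correlations have moved it. Its slope is bounded by the anti-concentration inequalities of Nazarov~\cite{nazarov,kos} and of Chernozhukov, Chetverikov and Kato~\cite{cck15,cck17}; see~\cite{intrinsic,vijay} for recent refinements. Those inequalities give the order of the largest possible slope, but they do not identify the steepest curve.

Here we show that, as the expected maximum of the statistics grows, the steepest curve is the one for independent tests. The statistics are only assumed to be jointly normal with unit variances. In particular, there is no mixing condition, and the result covers the setups in which the Bonferroni FWER vanishes. For one-sided tests with non-negative correlations we prove an exact version for every number of hypotheses. These conclusions cannot be read off from a mixed Poisson approximation, since we exhibit maxima whose limit law is not a mixture of shifted Gumbel laws.

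The main obstacle is negative correlation. We remove it by proving that the near-maximizers of an arbitrary Gaussian vector are asymptotically non-negatively correlated. In spin glass theory a statement of this kind is known as Talagrand's positivity principle~\cite{talagrand,panchenko}. There it is usually derived from the Ghirlanda--Guerra identities after perturbing the model. Our proof needs no perturbation.

The results also apply outside multiple testing. The largest Gaussian surface area of an intersection of $n$ half-spaces is $(e^{-1}+o(1))\sqrt{2\ln n}$. The smallest variance of the maximum of $n$ jointly normal variables with unit variances is $(\pi^2/12+o(1))/\ln n$.

Section 2 sets up the notation and recalls the earlier bounds. Section 3 proves the positivity principle, the main theorem and its exact version. Section 4 derives the consequences, and Section 5 gives examples that delimit the results. Section 6 lists what remains open.

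\section{Preliminaries}

Let $X_i\sim N(\mu_i,1)$, $i=1,\dots,n$, be jointly normal with correlation matrix $\Sigma=(\rho_{ik})$, possibly singular. We test $H_{0i}:\mu_i=0$ and reject it when $X_i>c$. Under the global null $H_0$,
\[
FWER(c,\Sigma)=\Pb_{H_0}\Big(\max_i X_i>c\Big).
\]
Other configurations reduce to this one by keeping only the true nulls. Bonferroni's method takes $c=\Phi^{-1}(1-\alpha/n)$, where $\phi$ and $\Phi$ are the standard normal density and distribution function. The effective number of tests is defined by \v{S}id\'ak's formula:
\[
1-FWER(c,\Sigma)=\Phi(c)^{\neff(c)}.
\]
For two-sided tests we replace $X_i$ by $|X_i|$ and $\Phi(c)$ by $2\Phi(c)-1$. The two-sided FWER is the one-sided FWER of the vector $(X,-X)$.

We keep the means arbitrary, which also covers unequal cutoffs. Put
\[
M=\max_i X_i,\qquad M_0=\max_i(X_i-\mu_i),\qquad w=\E M_0 .
\]
Let $F$ and $f$ be the distribution function and density of $M$. Under $H_0$ the FWER equals $1-F(c)$ and has slope $-f(c)$. The two classical bounds are as follows.

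\begin{theorem}[Nazarov; see \cite{kos,cck17}]\label{thm:naz}
For every $\mu$ and $\Sigma$, $f\le\sqrt{2\ln n}+2$ almost everywhere.
\end{theorem}

\begin{theorem}[Ding, Eldan and Zhai \cite{dez}]\label{thm:dez}
There is an absolute constant $k_0>0$ such that $\Var(M)\ge k_0/\ln n$ whenever $\mu=0$ and $n\ge2$.
\end{theorem}

Both have versions in terms of $w$; see~\cite{cck15,dez}. The preprint~\cite{intrinsic} proves $f\le\E\max(M_0,0)$, with a constant that cannot be lowered uniformly over all $\Sigma$. That bound is asymptotic to $w$ when $w$ is large.

We write $X_i=\xi_i(Z)$, where $Z$ is standard normal in some $\R^d$ and
\[
\xi_i(z)=\mu_i+\ip{v_i}{z},\qquad \ip{v_i}{v_k}=\rho_{ik}.
\]
Let $M(z)=\max_i\xi_i(z)$, and let $I(z)$ be the smallest index attaining this maximum. For $s\in(0,1]$, an \emph{$s$-pair} is a pair
\[
Z=Z_s+\sqrt s\,Z',\qquad \tilde Z=Z_s+\sqrt s\,Z'',
\]
where $Z_s\sim N(0,(1-s)I_d)$ and $Z',Z''\sim N(0,I_d)$ are independent. For an $s$-pair we write $I=I(Z)$ and $\tilde I=I(\tilde Z)$. Since $\E M(Z)=\E M(\tilde Z)$ and $\E[Z\mid\tilde Z]=(1-s)\tilde Z$,
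\begin{equation}\label{depth}
\E\big[M(Z)-\xi_{\tilde I}(Z)\big]=\E\ip{v_{\tilde I}}{\tilde Z-Z}=s\,\E\ip{v_{\tilde I}}{\tilde Z}\le sw .
\end{equation}

Throughout, $\zeta$ is a standard normal variable, $x^{\pm}=\max(\pm x,0)$, and
\[
\mathcal H(u)=u\ln(1/u),\qquad r=\phi/\Phi,\qquad h=\phi/(1-\Phi).
\]
We use the following standard facts. The function $r$ is decreasing, and $y\le h(y)\le1+y^+$. We have $0\le w\le\sqrt{2\ln n}$ and $\Var(M_0)\le1$. Finally, Sudakov's inequality~\cite[Theorem 3.18]{lt} gives an absolute constant $K_0$ such that points $u_1,\dots,u_Q\in\R^d$ at mutual distances at least $\delta$ satisfy
\begin{equation}\label{sudakov}
\ln Q\le K_0\,\delta^{-2}\Big(\E\max_j\ip{u_j}{Z}\Big)^2 .
\end{equation}

\section{Main Results}

Our main result is the following.

\begin{theorem}\label{thm:main}
There is a function $\varepsilon(T)$, decreasing to $0$ as $T\to\infty$, such that for every $n$, every mean vector $\mu$, every correlation matrix $\Sigma$ and every $T\ge\max(w,1)$,
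\[
f(c)\le T\Big\{F(c)\ln\frac1{F(c)}+\varepsilon(T)\Big\}\qquad\text{for almost every }c .
\]
\end{theorem}

The Gumbel distribution function $\exp(-e^{-Tc})$ satisfies $F'=TF\ln(1/F)$. Accordingly, independent statistics attain the bound asymptotically at every value of $F$ in $(0,1)$; see Example~\ref{ex:iid}. The proof has three steps:
\begin{enumerate}
\item Showing that the statistics within $O(1/T)$ of the maximum are asymptotically non-negatively correlated.
\item Writing $F\ln(1/F)$ as an integral along a Brownian path, and bounding the integrand below up to an error caused by negative correlations.
\item Using the first step to discard that error.
\end{enumerate}

The first step is a result of independent interest. In it, and in its two lemmas, the variances need only be at most $1$, and $\rho_{ik}=\ip{v_i}{v_k}$ denotes the covariance.

\begin{theorem}[Positivity principle]\label{thm:pos}
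Given $C>0$ and $\delta>0$, there is $T_0$ with the following property. For every normal vector with variances at most $1$ and arbitrary means, and every $T\ge\max(w,T_0)$, the variable
\[
\nu_C=\max\big\{\rho_{ik}^-:\ X_i\ge M-C/T,\ X_k\ge M-C/T\big\}
\]
satisfies $\E\nu_C\le\delta$.
\end{theorem}

To detect negatively correlated near-maximizers, we reward them. For $\lambda>0$ let
\[
\Psi(z,\tilde z)=\max_{i,k}\big\{\xi_i(z)+\xi_k(\tilde z)-\lambda\rho_{ik}\big\}.
\]
Coupled copies and Gaussian interpolation are familiar from the study of chaos in disordered systems~\cite{chatterjee,talagrand}. What matters here is that, for this linear reward, the interpolation has a sign for every covariance.

\begin{lemma}\label{lem:comp}
For every $s$-pair and every $\lambda>0$, $\ \E\Psi(Z,Z)\le\E\Psi(Z,\tilde Z)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:comp}]
For $\beta>0$ put
\[
\Psi_\beta(z,\tilde z)=\frac1\beta\ln\sum_{i,k}e^{\beta\{\xi_i(z)+\xi_k(\tilde z)-\lambda\rho_{ik}\}},
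\]
and let $p_{ik}$ be the summands normalized to have sum one. By Gaussian integration by parts, the derivative of $\E\Psi_\beta(Z,\tilde Z)$ with respect to the correlation $1-s$ is the expectation of
\[
\sum_{a=1}^d\frac{\partial^2\Psi_\beta}{\partial z_a\,\partial\tilde z_a}
=\frac\beta2\sum_{i,j,k,l}p_{ik}\,p_{jl}\,D,\qquad D=\ip{v_i-v_j}{v_k-v_l}.
\]
Exchanging $k$ and $l$ changes the sign of $D$. Also $p_{il}p_{jk}=p_{ik}p_{jl}e^{\beta\lambda D}$, because $D=\rho_{ik}+\rho_{jl}-\rho_{il}-\rho_{jk}$. Hence
\[
\sum_{i,j,k,l}p_{ik}\,p_{jl}\,D=\frac12\sum_{i,j,k,l}p_{ik}\,p_{jl}\,D\,\big(1-e^{\beta\lambda D}\big)\le0 .
\]
Thus $\E\Psi_\beta(Z,\tilde Z)$ is nondecreasing in $s$. Since $0\le\Psi_\beta-\Psi\le2\beta^{-1}\ln n$, we may let $\beta\to\infty$.
\end{proof}

Let $\mathcal N(z)=\{i:\xi_i(z)\ge M(z)-2\lambda\}$. The next lemma says that the vectors indexed by $\mathcal N(Z)$ all look alike when seen from those indexed by $\mathcal N(\tilde Z)$, once $sT^2$ is large.

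\begin{lemma}\label{lem:flat}
Given $\Lambda>0$ and $\delta\in(0,1)$, there is $\tau_0=\tau_0(\Lambda,\delta)\ge1$ with the following property. If $T\ge w$, $\tau_0\le\tau\le T^2$, $\lambda=\Lambda/T$ and $(Z,\tilde Z)$ is a $(\tau/T^2)$-pair, then
\[
\Omega=\max\big\{\ip{v_I-v_i}{v_k}:\ i\in\mathcal N(Z),\ k\in\mathcal N(\tilde Z)\big\}
\]
satisfies $\E\Omega\le5\delta$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:flat}]
We first cover the near-maximizers of $\tilde Z$ by boundedly many balls, arguing as in~\cite[Lemma 2.3]{dez}. Let $G$ be an independent standard normal vector, and put $\gamma=\sqrt{1-T^{-2}}$. Then
\[
M(\gamma\tilde Z+G/T)\ge M(\tilde Z)-2\lambda-(1-\gamma)\max_i\ip{v_i}{\tilde Z}+\frac1T\max_{k\in\mathcal N(\tilde Z)}\ip{v_k}{G}.
\]
The vector $\gamma\tilde Z+G/T$ is standard normal, and $1-\gamma\le T^{-2}$. Taking expectations gives
\[
\E\max_{k\in\mathcal N(\tilde Z)}\ip{v_k}{G}\le2\Lambda+1 .
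\]
The conditional expectation of this maximum given $\tilde Z$ is non-negative, so it is at most $(2\Lambda+1)/\delta$ with probability at least $1-\delta$. On that event, by \eqref{sudakov}, the set $\{v_k:k\in\mathcal N(\tilde Z)\}$ contains a $\delta$-net of itself with at most $Q=\exp\{K_0(2\Lambda+1)^2/\delta^4\}$ points. The net depends only on $\tilde Z$.

Now condition on $\tilde Z$ and fix a point $u$ of the net. For $\theta>0$ and $i\in\mathcal N(Z)$,
\[
M(Z+\theta u)\ge M(Z)+\theta\ip{v_I}{u},\qquad M(Z-\theta u)\ge M(Z)-2\lambda-\theta\ip{v_i}{u}.
\]
Adding these,
\begin{equation}\label{seconddiff}
0\le\theta\max_{i\in\mathcal N(Z)}\ip{v_I-v_i}{u}\le M(Z+\theta u)+M(Z-\theta u)-2M(Z)+2\lambda .
\end{equation}
Write $s=\tau/T^2$. Given $\tilde Z$, the vector $Z$ is normal with covariance $s(2-s)I_d$, and $M(\cdot)$ is $1$-Lipschitz. By integration by parts, $\theta\mapsto\E[M(Z+\theta u)\mid\tilde Z]$ therefore has second derivative at most $s^{-1/2}$. So \eqref{seconddiff} yields
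\[
\E\Big[\max_{i\in\mathcal N(Z)}\ip{v_I-v_i}{u}\,\Big|\,\tilde Z\Big]\le\inf_{\theta>0}\Big(\frac\theta{\sqrt s}+\frac{2\lambda}\theta\Big)=2\sqrt{2\Lambda}\,\tau^{-1/4}.
\]
Replacing $v_k$ by a point of the net costs at most $2\delta$. The exceptional event contributes at most $2\delta$, since $\Omega\le2$. Summing over the net,
\[
\E\Omega\le4\delta+2Q\sqrt{2\Lambda}\,\tau^{-1/4},
\]
which is at most $5\delta$ when $\tau_0$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pos}]
It suffices to prove $\E\nu_C\le12\delta$ for $\delta\in(0,1)$ and large $T$. For an $s$-pair define
\[
m_s=\E[v_I\mid Z_s],\qquad q(s)=\E\rho_{I\tilde I}=\E|m_s|^2\in[0,1].
\]
Fix $\sigma\ge1$. Put $\Lambda=2(\sigma+C)/\delta$, $\lambda=\Lambda/T$ and $\tau=\max\{\sigma,\tau_0(\Lambda,\delta)\}$, and suppose $T^2\ge\tau$. We estimate the two sides of Lemma~\ref{lem:comp}.

\emph{Lower bound.} Take $s=\sigma/T^2$ and $b_i=\Pb(I=i\mid Z_s)$, and let
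\[
\Delta=M(Z)-\sum_i b_i\xi_i(Z)\ge0 .
\]
By \eqref{depth}, $\E\Delta\le\sigma/T$. Averaging over $(i,k)$ with weights $b_ib_k$ gives
\[
\Psi(Z,Z)\ge2M(Z)-2\Delta-\lambda|m_s|^2 .
\]
If $\nu_C>0$, the pair attaining $\nu_C$ gives $\Psi(Z,Z)\ge2M(Z)-2C/T+\lambda\nu_C$. Whether or not $\nu_C>0$, we thus have
\[
\Psi(Z,Z)\ge2M(Z)-2\Delta-2C/T-\lambda|m_s|^2+\lambda\nu_C .
\]
By the choice of $\Lambda$,
\begin{equation}\label{lower}
\E\Psi(Z,Z)\ge2\E M+\lambda\big\{\E\nu_C-q(\sigma/T^2)-\delta\big\}.
\end{equation}

\emph{Upper bound.} Now let $(Z,\tilde Z)$ be a $(\tau/T^2)$-pair, and let $(i,k)$ attain $\Psi(Z,\tilde Z)$. Comparison with $(I,\tilde I)$ shows that $i\in\mathcal N(Z)$ and $k\in\mathcal N(\tilde Z)$. Moreover,
\[
\rho_{I\tilde I}-\rho_{ik}=\ip{v_I-v_i}{v_k}+\ip{v_{\tilde I}-v_k}{v_I}.
\]
The first term is at most $\Omega$, and the second is at most the same quantity with $Z$ and $\tilde Z$ interchanged. Lemma~\ref{lem:flat} gives
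\begin{equation}\label{upper}
\E\Psi(Z,\tilde Z)\le2\E M+\lambda\big\{10\delta-q(\tau/T^2)\big\}.
\end{equation}

From Lemma~\ref{lem:comp}, \eqref{lower} and \eqref{upper},
\begin{equation}\label{step}
\E\nu_C\le q(\sigma/T^2)-q(\tau/T^2)+11\delta .
\end{equation}
Start with $\sigma_0=1$, and let $\sigma_{j+1}$ be the value of $\tau$ belonging to $\sigma=\sigma_j$. These numbers depend only on $C$ and $\delta$. Let $J=\lceil1/\delta\rceil$ and $T^2\ge\sigma_J$. Averaging \eqref{step} over $\sigma=\sigma_0,\dots,\sigma_{J-1}$, the terms in $q$ telescope, and we get $\E\nu_C\le1/J+11\delta\le12\delta$.
\end{proof}

We return to unit variances for the second step. Until the last paragraph of the proof of Theorem~\ref{thm:main}, $\Sigma$ is nonsingular. Let $Y\sim N(0,\Sigma)$ and
\[
P(y)=\Pb(Y_k\le y_k\text{ for all }k),\qquad y\in\R^n .
\]
This function is smooth and positive. Parts (a) and (b) below are the classical ingredients of Theorem~\ref{thm:naz} and of~\cite{cck15}.

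\begin{lemma}\label{lem:orth}
For every $y\in\R^n$ and every $i$:
\begin{enumerate}
\item[(a)] $\partial_iP(y)/\phi(y_i)$ does not decrease when the same positive number is added to all coordinates of $y$;
\item[(b)] $\partial_iP(y)\le h(y_i)\,\Pb\big(Y_i>y_i,\text{ and }Y_i-y_i>Y_k-y_k\text{ for all }k\ne i\big)$;
\item[(c)] $r(y_i)P(y)\le\sum_k\rho_{ik}^+\,\partial_kP(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:orth}]
The residuals $Y_k-\rho_{ik}Y_i$ are independent of $Y_i$. Let $A(x)$ be the event that $Y_k-\rho_{ik}Y_i\le y_k-\rho_{ik}x$ for all $k\ne i$, and put $g(x)=\Pb(A(x))$. Then
\[
P(y)=\int_{-\infty}^{y_i}\phi(x)g(x)\,dx,\qquad\partial_iP(y)=\phi(y_i)g(y_i).
\]
Part (a) follows because $\rho_{ik}<1$ for $k\ne i$. The event $A(y_i)\cap\{Y_i>y_i\}$ has probability $\partial_iP(y)/h(y_i)$. On it, $Y_k-y_k\le\rho_{ik}(Y_i-y_i)<Y_i-y_i$ for $k\ne i$. This proves (b).

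For (c), let $g_k=\partial g/\partial y_k\ge0$, so that $g'=-\sum_{k\ne i}\rho_{ik}g_k$. Integration by parts gives
\[
r(y_i)P(y)=\phi(y_i)g(y_i)+\sum_{k\ne i}\rho_{ik}\int_{-\infty}^{y_i}r(y_i)\Phi(x)g_k(x)\,dx .
\]
Since $r$ is decreasing, $0\le r(y_i)\Phi(x)\le\phi(x)$ for $x\le y_i$. The $k$th integral therefore lies between $0$ and $\partial_kP(y)$.
\end{proof}

For a cutoff $c$, put $t_i=c-\mu_i$ and $f_i=\partial_iP(t)$. Then $F(c)=P(t)$ and $f(c)=\sum_if_i$. For $s\in(0,1]$ define the random variables
\[
y_i=\frac{t_i-\ip{v_i}{Z_s}}{\sqrt s},\qquad\Pi_s=P(y)=\Pb(M\le c\mid Z_s),\qquad a_i=\partial_iP(y),
\]
and
\[
\mathcal E_s=\frac1{\Pi_s}\sum_{i,k}\rho_{ik}a_ia_k\ \ge0 .
\]
Multiplying Lemma~\ref{lem:orth}(c) by $a_i/\Pi_s$ and summing over $i$, we obtain
\begin{equation}\label{key}
\mathcal E_s\ge\sum_ia_i\,r(y_i)-\frac1{\Pi_s}\sum_{i,k}\rho_{ik}^-a_ia_k .
\end{equation}

We shall compare $f$ with $\mathcal H(F)$ by revealing $Z$ gradually. This idea is adapted from the coding lemma of Paturi, Pudl\'ak and Zane~\cite{ppz} for Boolean formulas, and from its use by Traxler~\cite{traxler} to bound influences. Brownian time takes the place of their random ordering of the variables. The entropy identity \eqref{entropy} below is standard.

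\begin{lemma}\label{lem:ent}
We have
\begin{equation}\label{entropy}
\mathcal H(F(c))=\frac12\int_0^1\E\,\mathcal E_s\,\frac{ds}s .
\end{equation}
Also, for every measurable $\chi\ge0$,
\begin{equation}\label{palm}
\E\big[a_i\,\chi(y_i)\big]=\sqrt s\,f_i\;\E\chi\big(\sqrt s\,t_i+\sqrt{1-s}\,\zeta\big).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:ent}]
Take $Z_s=B_{1-s}$ and $Z=B_1$ for a standard Brownian motion $B$. As $s$ decreases from $1$ to $0$, $\Pi_s$ is a bounded martingale running from $F(c)$ to the indicator of $\{M\le c\}$. Its gradient with respect to $Z_s$ is $-s^{-1/2}\sum_ia_iv_i$, which has squared length $\Pi_s\mathcal E_s/s$. The same gradient equals $s^{-1/2}\E[Z'\mathbf 1_{\{M\le c\}}\mid Z_s]$, so its length is at most $\sqrt{\Pi_s/s}$. Hence the stochastic integral in It\^o's formula for $\mathcal H(\Pi_s)$ has a bounded integrand while $s\ge s_0>0$. As $\mathcal H''(u)=-1/u$, we get
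\[
\mathcal H(F(c))-\E\mathcal H(\Pi_{s_0})=\frac12\int_{s_0}^1\E\,\mathcal E_s\,\frac{ds}s .
\]
Letting $s_0\to0$ proves \eqref{entropy}, because $\mathcal H(0)=\mathcal H(1)=0$.

Next, $a_i/\sqrt s=\partial\Pi_s/\partial t_i$. Bayes' formula gives
\[
\E[a_i\chi(y_i)]=\sqrt s\,\phi(t_i)\,\E\big[\chi(y_i)\,\mathbf 1\{\ip{v_k}{B_1}\le t_k\text{ for all }k\ne i\}\ \big|\ \ip{v_i}{B_1}=t_i\big].
\]
Under this conditioning, the indicator depends only on the component of $B$ orthogonal to $v_i$, and it has mean $f_i/\phi(t_i)$. The variable $y_i$ depends only on the component along $v_i$, which is a Brownian bridge from $0$ to $t_i$. So $y_i$ is independent of the indicator and has law $N(\sqrt s\,t_i,1-s)$. This proves \eqref{palm}.
\end{proof}

We can now carry out the third step.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $\delta\in(0,1)$. All terms $o(1)$ refer to $T\to\infty$ with $\delta$ fixed. They are uniform in $c$ and in all $n$, $\mu$, $\Sigma$ with $w\le T$.

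\emph{Crude bounds.} Apply Lemma~\ref{lem:orth}(b) at $y=t$, with $Y=X-\mu$. The events in that bound are disjoint, and $t_i\le M_0$ on the $i$th one. We also have $\E(1+M_0^+)^2\le9T^2$ and $\Pb(M_0>(1+\delta)T)\le(\delta T)^{-2}$. Using $h(t_i)\le1+t_i^+$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{crude}
\sum_if_i\le3T,\qquad\sum_if_i\,t_i^+\le9T^2,\qquad\sum_{i:\,t_i>(1+\delta)T}f_i\le\frac3\delta .
\end{equation}

\emph{The main term.} Since $r=(\ln\Phi)'$ and $\Phi(\zeta)$ is uniform on $(0,1)$,
\[
\frac12\int_0^\infty\E\,r\big((1+\delta)\sqrt\sigma+\zeta\big)\frac{d\sigma}{\sqrt\sigma}=\frac{\E[-\ln\Phi(\zeta)]}{1+\delta}=\frac1{1+\delta}>1-\delta .
\]
Choose $L=L(\delta)\ge1$ so that the left side still exceeds $1-\delta$ when $\sigma$ is restricted to $[1/L,L]$ and $r$ is replaced by $\min(r,L)$. From now on $T^2\ge L$ and $s=\sigma/T^2$ with $\sigma\in[1/L,L]$. Put
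\[
U_s=\sum_ia_i\min\{r(y_i),L\}.
\]
We apply \eqref{palm} to the indices with $t_i\le(1+\delta)T$. The monotonicity of $r$, dominated convergence and \eqref{crude} give, for all large $T$,
\begin{equation}\label{mainterm}
\frac12\int_{1/L}^L\E U_s\,\frac{d\sigma}\sigma\ge(1-\delta)\,\frac{f(c)-3/\delta}T .
\end{equation}

\emph{Negative correlations.} For an $s$-pair, let
\[
V_s=\sum_ia_ih(y_i),\qquad N_s=\E\big[\rho_{I\tilde I}^-\mid Z_s\big].
\]
By Lemma~\ref{lem:orth}(b), applied conditionally on $Z_s$, the numbers $p_i=a_i/h(y_i)$ satisfy $p_i\le\Pb(I=i\mid Z_s)$. Since $V_s=\sum_ip_ih(y_i)^2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
U_s\le L\sum_ia_i\le L\sqrt{V_s},\qquad\sum_{i,k}\rho_{ik}^-a_ia_k\le V_s\sqrt{N_s}.
\end{equation}
By \eqref{palm} and \eqref{crude},
\[
\E V_s\le\sqrt s\sum_if_i\,(2+\sqrt s\,t_i^+)\le15L .
\]
By \eqref{depth} and Markov's inequality, $\xi_{\tilde I}(Z)\ge M(Z)-C/T$ with probability at least $1-L/C$. Thus $\E N_s\le\E\nu_C+L/C$ for every $C>0$, and Theorem~\ref{thm:pos} shows that $\E N_s=o(1)$, uniformly in $\sigma$.

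Put $\eta=\delta^2L^{-3/2}$. From $\mathcal E_s\ge0$, \eqref{key} and \eqref{cs},
\begin{equation}\label{trunc}
\mathcal E_s\ge\Big(U_s-\frac{V_s\sqrt{N_s}}{\Pi_s}\Big)^+\ge U_s-U_s\mathbf 1_{\{\Pi_s\le\eta\}}-\min\Big\{L\sqrt{V_s},\ \frac{V_s\sqrt{N_s}}\eta\Big\}.
\end{equation}
For any $R>0$, splitting according to whether $V_s>R$ bounds the expectation of the minimum by
\[
15L^2/\sqrt R+R\sqrt{\E N_s}/\eta .
\]
As $R$ is arbitrary, this expectation is $o(1)$. Combining \eqref{entropy}, \eqref{mainterm} and \eqref{trunc}, we find
\begin{equation}\label{almost}
(1-\delta)\frac{f(c)}T\le\mathcal H(F(c))+\ell(c)+o(1),\qquad\ell(c)=\frac12\int_{1/L}^L\E\big[U_s\mathbf 1_{\{\Pi_s\le\eta\}}\big]\frac{d\sigma}\sigma .
\end{equation}

\emph{Moving the cutoff.} For fixed $Z_s$, the probability $\Pi_s$ increases with $c$, and $U_s\le L\sum_ia_i=L\sqrt s\,\partial\Pi_s/\partial c$. Therefore
\[
\int_\R U_s\mathbf 1_{\{\Pi_s\le\eta\}}\,dc\le L\sqrt s\,\eta,\qquad\text{and so}\qquad\int_\R\ell(c)\,dc\le\frac{L^{3/2}\eta}T=\frac{\delta^2}T .
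\]
Given $c$, we can thus find $c'\in[c,c+\delta/T]$ with $\ell(c')\le\delta$. By \eqref{crude}, $|F(c')-F(c)|\le3\delta$. If $t_i\le(1+\delta)T$, then $\phi(t_i+c'-c)\ge e^{-3\delta}\phi(t_i)$. So Lemma~\ref{lem:orth}(a) and \eqref{crude} give
\[
f(c')\ge e^{-3\delta}\{f(c)-3/\delta\}.
\]
Let $\omega$ be the modulus of continuity of $\mathcal H$ on $[0,1]$. Applying \eqref{almost} at $c'$, and using $f(c)\le3T$ and $(1-\delta)e^{-3\delta}\ge1-4\delta$, we obtain
\[
\frac{f(c)}T\le\mathcal H(F(c))+\omega(3\delta)+13\delta+o(1).
\]
Since $\delta$ is arbitrary, the theorem holds for nonsingular $\Sigma$. Taking a supremum over larger values of $T$ makes $\varepsilon$ decreasing.

For singular $\Sigma$, fix $T'>T$ and apply the result with $T'$ to $(1-\theta)\Sigma+\theta I_n$, for small $\theta>0$. Integrate the inequality over an interval of cutoffs, then let $\theta\to0$ and $T'\downarrow T$. The distribution functions converge pointwise, so the integrated inequality holds for $\Sigma$ on every interval. This completes the proof.
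\end{proof}

\begin{remark}
Theorem~\ref{thm:pos} also applies to Gibbs measures. Fix $b>0$, and let $H_1,\dots,H_n$ be centered jointly normal with variances at most $N$, where $n\le e^{bN}$. Draw $i_1,i_2$ independently with probabilities proportional to $p_ie^{H_i}$, for any deterministic $p_i>0$. Then the negative part of $N^{-1}\operatorname{Cov}(H_i,H_k)$, evaluated at $(i,k)=(i_1,i_2)$, tends to zero in mean as $N\to\infty$. To see this, represent $i_l$ as the maximizer over $i$ of $(H_i+\ln p_i+G_{il})/\sqrt N$, with independent standard Gumbel variables $G_{il}$. The two maxima differ by $N^{-1/2}$ times a logistic variable. It remains to apply the theorem to these $2n$ variables, conditionally on the $G_{il}$, with $T=\sqrt{2bN}$.
\end{remark}

When no correlation is negative, the error in \eqref{key} is absent and no limit is needed. The next result adds a comparison of spread to Slepian's comparison of location.

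\begin{theorem}\label{thm:exact}
Suppose $\mu=0$ and $\rho_{ik}\ge0$ for all $i,k$. Then, for every $n$, the one-sided effective number $\neff(c)$ is nondecreasing on $\R$. Moreover, for $0<u<u'<1$,
\[
F^{-1}(u')-F^{-1}(u)\ge(\Phi^n)^{-1}(u')-(\Phi^n)^{-1}(u).
\]
In particular, independence minimizes $\Var(M)$ among such correlation matrices.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
By continuity we may take $\Sigma$ nonsingular. From \eqref{key} and Lemma~\ref{lem:ent},
\[
\mathcal H(F(c))\ge\kappa(c)f(c),\qquad\kappa(c)=\frac12\int_0^1\E\,r\big(\sqrt s\,c+\sqrt{1-s}\,\zeta\big)\frac{ds}{\sqrt s}.
\]
The function $\kappa$ is decreasing, because $r$ is. For $n=1$, \eqref{key} is an equality, and hence $\kappa=\mathcal H(\Phi)/\phi$. Therefore
\[
\frac d{dc}\ln\neff(c)=\frac{\phi(c)}{\mathcal H(\Phi(c))}-\frac{f(c)}{\mathcal H(F(c))}\ge0 .
\]
Next, let $F(c)=\Phi(c_*)^n=u$. Slepian's inequality~\cite{slepian} states that $F\ge\Phi^n$ for non-negative correlations, so $c\le c_*$. It follows that
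\[
f(c)\le\frac{\mathcal H(u)}{\kappa(c)}\le\frac{\mathcal H(u)}{\kappa(c_*)}=(\Phi^n)'(c_*).
\]
Integrating the reciprocals over $u$ proves the inequality for quantiles. The last claim follows from
\begin{equation}\label{var}
\Var(M)=\iint_{0<u<u'<1}\big\{F^{-1}(u')-F^{-1}(u)\big\}^2\,du\,du' .
\end{equation}
\end{proof}

\section{Effective number of tests and anti-concentration}

Applications in genetics mostly use two-sided tests, with correlations of both signs. For these the monotonicity in Theorem~\ref{thm:exact} holds asymptotically, uniformly in the number of hypotheses.

\begin{corollary}\label{cor:neff}
Given $\alpha_0,\delta\in(0,1)$, there is $c_0$ with the following property. For every $n$ and $\Sigma$, for one-sided or two-sided tests, and for every $c\ge c_0$ with $FWER(c,\Sigma)\le\alpha_0$,
\[
\neff(c')\ge(1-\delta)\,\neff(c)\qquad\text{for all }c'\ge c .
\]
\end{corollary}

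\begin{proof}[Proof of Corollary \ref{cor:neff}]
In the two-sided case we work with the vector $(X,-X)$. Put $\psi=-\ln F$ and $S=\psi/(1-\Phi)$. At infinity, $-\ln\Phi\sim1-\Phi$ and $-\ln(2\Phi-1)\sim2(1-\Phi)$. So it is enough to prove the assertion for $S$ in place of $\neff$.

On $[c,\infty)$ we have $F\ge1-\alpha_0$ and $\psi\le\psi_0:=-\ln(1-\alpha_0)$. Chebyshev's inequality gives $w\le T:=c+(1-\alpha_0)^{-1/2}$. Summing Lemma~\ref{lem:orth}(b) over $i$ gives $f\le h(1-F)$, which extends to singular $\Sigma$ as before. Using this, Theorem~\ref{thm:main} and $h\ge c$, we get almost everywhere on $[c,\infty)$
\[
\frac f{hF\psi}\le\min\Big\{\frac{e^\psi-1}\psi,\ \ \frac Tc\Big(1+\frac{\varepsilon(T)}{(1-\alpha_0)\psi}\Big)\Big\}.
\]
The first entry is at most $1+K\psi$, with $K=K(\alpha_0)$. We use it when $\psi\le\sqrt{\varepsilon(T)}$, and the second entry otherwise. This shows that the minimum is also at most $1+\eta_c$, where $\eta_c$ depends only on $c$ and $\alpha_0$ and tends to $0$ as $c\to\infty$. Hence
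\[
(\ln S)'=h-\frac f{F\psi}\ge-h\min(K\psi,\eta_c).
\]
Suppose $S(c')<S(c)$, and let $c_1$ be the last point of $[c,c']$ at which $S=S(c)$. For $t\in[c_1,c']$ put $x=\ln\{(1-\Phi(c_1))/(1-\Phi(t))\}$. Then $dx=h(t)\,dt$, and $S(t)\le S(c_1)$ gives $\psi(t)\le\psi_0e^{-x}$. Consequently
\[
\ln\frac{S(c')}{S(c)}\ge-\int_0^\infty\min(K\psi_0e^{-x},\eta_c)\,dx,
\]
and the right side tends to $0$ as $c\to\infty$.
\end{proof}

Thus an effective number calibrated at one level is, asymptotically, never too large for a stricter level. The classical bound $f\le h(1-F)$ alone gives this only up to the factor $\alpha_0/\psi_0$. That factor is close to $1$ for small $\alpha_0$, but tends to $0$ as $\alpha_0\to1$.

We next give the sharp forms of Theorems~\ref{thm:naz} and~\ref{thm:dez}. The Gaussian surface area of $A\subset\R^d$ is $\liminf_{\theta\downarrow0}\theta^{-1}\Pb(0<\operatorname{dist}(Z,A)\le\theta)$.

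\begin{corollary}\label{cor:sharp}
Uniformly over normal vectors with unit variances and arbitrary means, as $w\to\infty$,
\[
\operatorname*{ess\,sup}_c f(c)\le\Big(\frac1e+o(1)\Big)w,\qquad\Var(M)\ge\Big(\frac{\pi^2}6-o(1)\Big)\frac1{w^2}.
\]
The same bounds hold as $n\to\infty$ with $\sqrt{2\ln n}$ in place of $w$. In both versions the constants are optimal. The supremum of the Gaussian surface area over all intersections of $n$ half-spaces, in all dimensions, is $(e^{-1}+o(1))\sqrt{2\ln n}$.
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
Use Theorem~\ref{thm:main} with $T=w$ or $T=\sqrt{2\ln n}$. The density bound follows from $\mathcal H\le1/e$. The theorem also gives
\[
T\big\{F^{-1}(u')-F^{-1}(u)\big\}\ge\int_u^{u'}\frac{dp}{\mathcal H(p)+\varepsilon(T)} .
\]
As $T\to\infty$, the right side increases to the corresponding difference of standard Gumbel quantiles. The standard Gumbel law has variance $\pi^2/6$, so \eqref{var} and monotone convergence give the variance bound.

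An intersection of $n$ half-spaces has the form $\{z:M(z)\le0\}$ with unit vectors $v_i$. Its $\theta$-neighborhood lies in $\{z:M(z)\le\theta\}$, so its surface area is at most $\operatorname{ess\,sup}f$. Optimality is shown in Example~\ref{ex:iid}.
\end{proof}

\section{Examples}

\begin{example}[Independence]\label{ex:iid}
Let $\Sigma=I_n$ and $\mu=0$, so that $F=\Phi^n$ and $f=\mathcal H(F)/\kappa$. Fix $u\in(0,1)$ and let $F(c)=u$. As $n\to\infty$, we have $1/\kappa(c)\sim c\sim w\sim\sqrt{2\ln n}$. Hence $f(c)\sim w\mathcal H(u)$, and Theorem~\ref{thm:main} is sharp at every level. Here $f(c)$ is also the surface area of $(-\infty,c]^n$, and $u=1/e$ gives the constant $1/e$. It is classical that $\Var(M)\sim\pi^2/(12\ln n)$ in this case.
\end{example}

\begin{example}[A negative correlation]
Let $n=2$ and $X_2=-X_1$. For $c>0$ and $a=1-\Phi(c)$, we have $\neff(c)=\ln(1-2a)/\ln(1-a)$. This exceeds $2$ and tends to $2$ as $c\to\infty$. So the sign condition in Theorem~\ref{thm:exact} cannot be dropped, and Corollary~\ref{cor:neff} fails with $\delta=0$.
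\end{example}

\begin{example}[No mixed Poisson limit]
Many strongly dependent Gaussian maxima have limit laws of the form $y\mapsto\E\exp(-We^{-\beta y})$, with $W\ge0$ random and $\beta>0$; see~\cite{my,drz}. For such laws the bound $F'\le\beta\mathcal H(F)$ follows from Jensen's inequality. We show that this form can fail, even under $H_0$ and with fluctuations of order $1/w$.

Let $Y_a$ and $Y'_b$, $1\le a,b\le m$, be independent standard normal, and let $u=\Phi^{-1}(1-1/m)$. Consider all the statistics
\[
Y_a+(\sqrt2-1)u,\qquad Y'_b+(\sqrt2-1)u,\qquad(Y_a+Y'_b)/\sqrt2 .
\]
As $m\to\infty$, $u(M-\sqrt2\,u)$ converges in law to $\max\{G,G',(G+G')/\sqrt2\}$, where $G$ and $G'$ are independent standard Gumbel. The distribution function of this limit equals $\exp(-2e^{-y})$ for $y\le0$, and is strictly smaller for $y>0$. It is therefore not real analytic, whereas every function $\E\exp(-We^{-\beta y})$ is.

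To remove the means, replace each statistic $Y+\mu$ with $\mu>0$ by the centered family $\sqrt{1-\theta}\,Y+\sqrt\theta\,\zeta_l$, $1\le l\le\lceil e^{\mu^2/(2\theta)}\rceil$, with new independent standard normal $\zeta_l$. The maximum of this family tends to $Y+\mu$ in probability as $\theta\to0$. If $\theta=\theta_m$ is small enough, the limit law is unchanged. Since $\Var(M_0)\le1$, we then have $w=\sqrt2\,u+O(1)$.
\end{example}

\section{Concluding Remarks}

Correlation can drive the Bonferroni FWER to zero. Our results show that it cannot make the FWER curve asymptotically steeper than that of independent tests with the same expected maximum. Negative correlations, which might have been expected to do so, disappear among the leading statistics.

The proof of Theorem~\ref{thm:pos} passes through a rapidly growing sequence of scales, so it gives no useful rate for $\varepsilon(T)$. Only Theorem~\ref{thm:exact} is sharp for a fixed number of hypotheses. We have not determined the true order of $\varepsilon(T)$, nor whether independence is also extremal for the $k$-FWER with $k\ge2$.

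\begin{thebibliography}{99}
\bibitem{chatterjee} Chatterjee, S. (2014). \emph{Superconcentration and Related Topics}. Springer.
\bibitem{cck15} Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields} \textbf{162} 47--70.
\bibitem{cck17} Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.
\bibitem{cheverud} Cheverud, J. M. (2001). A simple correction for multiple comparisons in interval mapping genome scans. \emph{Heredity} \textbf{87} 52--58.
\bibitem{das} Das, N. and Bhandari, S. K. (2019). Bound on FWER for correlated normal distribution. arXiv:1908.02193.
\bibitem{datta1} Datta, S. and Dey, M. (2026). An asymptotically exact multiple testing procedure under dependence. \emph{Statist. Probab. Lett.} \textbf{230} 110609.
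\bibitem{datta2} Datta, S. and Dey, M. (2026). Some asymptotic results on multiple testing under weak dependence. arXiv:2602.21359.
\bibitem{dey} Dey, M. and Bhandari, S. K. (2023). FWER goes to zero for correlated normal. \emph{Statist. Probab. Lett.} \textbf{193} 109700. arXiv:2110.05070.
\bibitem{dez} Ding, J., Eldan, R. and Zhai, A. (2015). On multiple peaks and moderate deviations for the supremum of a Gaussian field. \emph{Ann. Probab.} \textbf{43} 3468--3493. Numbering as in arXiv:1311.5592.
\bibitem{drz} Ding, J., Roy, R. and Zeitouni, O. (2015). Convergence of the centered maximum of log-correlated Gaussian fields. arXiv:1503.04588.
\bibitem{intrinsic} Intrinsic geometry for Gaussian anti-concentration, bootstrap and approximations (2026). Preprint, arXiv:2612.24214.
\bibitem{kos} Klivans, A., O'Donnell, R. and Servedio, R. (2008). Learning geometric concepts via Gaussian surface area. \emph{Proc. 49th IEEE FOCS} 541--550.
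\bibitem{lt} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\bibitem{liji} Li, J. and Ji, L. (2005). Adjusting multiple testing in multilocus analyses using the eigenvalues of a correlation matrix. \emph{Heredity} \textbf{95} 221--227.
\bibitem{my} Mittal, Y. and Ylvisaker, D. (1975). Limit distributions for the maxima of stationary Gaussian processes. \emph{Stochastic Process. Appl.} \textbf{3} 1--18.
\bibitem{mulgund} Mulgund, A. (2026). Stochastic domination of Gaussian maxima by the regular simplex. arXiv:2609.28452.
\bibitem{nazarov} Nazarov, F. (2003). On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. \textbf{1807} 169--187. Springer.
\bibitem{panchenko} Panchenko, D. (2007). A note on Talagrand's positivity principle. \emph{Electron. Commun. Probab.} \textbf{12} 401--410.
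\bibitem{ppz} Paturi, R., Pudl\'ak, P. and Zane, F. (1997). Satisfiability coding lemma. \emph{Proc. 38th IEEE FOCS} 566--574.
\bibitem{sidak} \v{S}id\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} \textbf{62} 626--633.
\bibitem{slepian} Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. \emph{Bell System Tech. J.} \textbf{41} 463--501.
\bibitem{talagrand} Talagrand, M. (2011). \emph{Mean Field Models for Spin Glasses}, Vol. II. Springer.
\bibitem{traxler} Traxler, P. (2009). Variable influences in conjunctive normal forms. In \emph{SAT 2009}, Lecture Notes in Comput. Sci. \textbf{5584} 101--113. Springer.
\bibitem{vijay} Vijaykumar, S. (2026). A scale-free density bound for Gaussian maxima. arXiv:2605.29066.
\end{thebibliography}

\end{document}
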